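\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm}
\floatname{algorithm}{Protocol}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pois}{Pois}

\title{Proving Properties of Distributions Without Learning Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proofs about an unknown distribution on $n$ elements in which the honest prover has $m=o(n)$ samples, and the verifier has $v$ samples, too few to test the claim alone. Herman and Rothblum asked whether natural properties have such proofs, and showed that several do not. We show that many do. For closeness of two distributions with error parameter $\eps$, and $m\ge n^{2/3}/\eps^{4/3}$, the optimal verifier uses $v=\Theta(\max\{\frac{n}{\eps^2\sqrt m},\frac{\sqrt n}{\eps^2}\})$ samples. For \emph{every} label-invariant problem that can be tested with constant tolerance from $T$ samples, and every $2\le k\le\log T$, there is a proof with $m=\Theta(T\log T/k)$ and $v=O(m^{1-1/k})$, whatever the domain size. For distance to uniformity this tradeoff is optimal, up to the constant factors in $m$ and $v$. Our protocols consist of one message, and our lower bounds allow arbitrary interaction. The protocols build on the use of a large sample to normalize collisions in a small one, from Bhattacharya and Valiant's closeness test for unequal sample sizes.
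\end{abstract}

\section{Introduction}

An analyst who has run a statistical test on a large dataset may need to convince someone who has much less data, and no reason to trust her. Proof systems for properties of distributions~\cite{CG} model this situation. For broad classes of properties over a domain of size $n$, a verifier can be convinced using about $\sqrt n$ samples. In these protocols, however, the honest prover either knows the distribution or draws at least $n$ samples. The point of distribution testing is that many questions can be decided with far fewer. An analyst who has taken advantage of this cannot run these protocols.

Call a proof system \emph{doubly sublinear} if its honest prover uses $o(n)$ samples and its verifier uses asymptotically fewer samples than any tester. Herman and Rothblum~\cite{HR25} asked whether natural properties with sublinear testers admit such proofs, and ruled them out for several properties. In this work we give a positive answer for closeness, for distance to uniformity, and for multiplicative approximation of entropy. Informally, for constant $\eps$ and any $\gamma\in[0,1/3]$, a prover with $n^{2/3+\gamma}$ samples can prove that two distributions are equal to a verifier with $O(n^{2/3-\gamma/2})$ samples, and no protocol does better. The other two examples come from a general theorem: for \emph{tolerant} label-invariant problems, a logarithmic overhead for the prover always buys a nearly quadratic saving for the verifier.

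Our starting point is the closeness test of Bhattacharya and Valiant~\cite{BV} for one large and one small sample. There the large sample supplies normalizing factors. For instance, their extreme-case statistic weights a collision at $i$ in the small sample by $1/(X_i+1)$, where $X_i$ is the count of $i$ in the large one. This suppresses the noise due to heavy elements. The observation behind our protocols is that \emph{a sample used only for normalization need not be trusted}. The verifier does not try to establish that the prover's sample is authentic. It checks only that the sample suppresses the noise, which is much cheaper.

\subsection{Related Work}

Chiesa and Gur~\cite{CG} introduced proofs of proximity for distributions. They observed that a prover who knows the distribution can reduce any property to identity testing, by sending a description of it. Herman and Rothblum gave interactive proofs for all label-invariant properties with $\tilde O(\sqrt n)$ verifier samples and communication~\cite{HR22}, and then achieved this with a prover that uses $\tilde O(n)$ samples~\cite{HR23}.

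Two works are closest to ours. Herman and Rothblum~\cite{HR25} showed that for uniformity over the support, for collision probabilities, and for other natural properties, a nontrivial verifier forces the honest prover to draw linearly many samples. Goldreich, Herman and Rothblum~\cite{GHR}, whose term ``doubly sublinear'' we use, proved a feasibility result: there exist properties for which proving costs about as much as testing, while verifying costs much less. We know of no earlier doubly sublinear proof for closeness or distance to uniformity, and of no earlier transformation of testers into such proofs for a general class of problems.

Closeness testing without a prover takes $\Theta(\max\{n^{2/3}/\eps^{4/3},\sqrt n/\eps^2\})$ samples~\cite{CDVV}. Unequal sample sizes were studied by Acharya et al.~\cite{AJOS}, and the optimal tradeoff was found in~\cite{BV}. Diakonikolas and Kane~\cite{DK} developed normalization by sample counts into the general technique of flattening, and our closeness protocol can be read as their tester with the flattening step delegated. Aliakbarpour et al.~\cite{AIRS} flatten with an untrusted prediction, and measure the gain by the prediction's total variation error.

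Our general theorem has several further sources. P.~Valiant's canonical tester~\cite{PV} shows, with an $n^{o(1)}$ loss, that testers of continuous symmetric properties can ignore light elements. Proposition~\ref{prop:blind} is a version of that theorem with a $\log T$ loss. Its proof uses the duality between moment matching and approximation, as in~\cite{VV11b,WY}. Recovering a histogram below the sampling resolution is due to Valiant and Valiant~\cite{VV11a,VV16}, and was done with moments by Han, Jiao and Weissman~\cite{HJW}. Our check on heavy elements is the statistic of Acharya, Daskalakis and Kamath~\cite{ADK}.

\subsection{Our results}

A \emph{problem} is a pair $(\cY,\cN)$ of disjoint sets of distributions on $[n]$. An \emph{$(m,v)$-proof} for it is an interactive protocol in which the honest prover draws $m$ samples and the verifier independently draws $v$. On a distribution in $\cY$, the verifier accepts the honest prover with probability at least $2/3$. On a distribution in $\cN$, it accepts any prover with probability at most $1/3$. A dishonest prover may know the distribution, but does not see the verifier's samples or coins. For pairs of distributions, the budgets apply to each member of the pair. Logarithms are natural.

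\begin{theorem}\label{thm:close}
Let $\eps\le1/4$ and $m\ge n^{2/3}/\eps^{4/3}$. The least $v$ for which the problem $p=q$ versus $\|p-q\|_1\ge\eps$ has an $(m,v)$-proof is
\[
\Theta\left(\max\left\{\frac{n}{\eps^2\sqrt m},\ \frac{\sqrt n}{\eps^2}\right\}\right).
\]
The upper bound is attained with a single message from the prover.
\end{theorem}

A problem is \emph{label-invariant} if $\cY$ and $\cN$ are closed under permutations of $[n]$. A tester for it is \emph{$\delta$-tolerant} if, with probability at least $2/3$, it accepts distributions within $\ell_1$ distance $\delta$ of $\cY$ and rejects those within $\delta$ of $\cN$.

\begin{theorem}\label{thm:general}
Fix $\delta\in(0,1]$. Suppose a label-invariant problem has a $\delta$-tolerant tester that uses $T$ samples. Then for every integer $2\le k\le\log T$ it has a one-message $(m,v)$-proof with
\[
m=O\left(\frac{T\log T}{k}\right),\qquad v=O\left(\Big(\frac{T\log T}{k}\Big)^{1-1/k}\right).
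\]
The constants depend only on $\delta$. In particular, $m=O(T\log T)$ and $v=O(\sqrt{T\log T})$ suffice.
\end{theorem}

The protocol behind this theorem has the following two consequences.

\begin{corollary}\label{cor:dist}
Fix $0\le\eps_1<\eps_2<2$. For every label-invariant set $\Pi$ of distributions and every integer $2\le k\le\log n$, the problem ``within $\eps_1$ of $\Pi$'' versus ``at distance at least $\eps_2$ from $\Pi$'' has a one-message proof with $m=O(n/k)$ and $v=O((n/k)^{1-1/k})$.
\end{corollary}

For example, $k=\lfloor\sqrt{\log n}\rfloor$ gives $m=O(n/\sqrt{\log n})$ and $v=O(ne^{-\sqrt{\log n}})$. This is doubly sublinear whenever testing takes $\Omega(n/\log n)$ samples, as it does for distance to uniformity~\cite{VV11a}. For entropy, both savings are polynomial.

\begin{corollary}\label{cor:ent}
Fix $0<\alpha<\beta<1$ and $\alpha/\beta<\theta<1$. The problem ``entropy at least $\beta\log n$'' versus ``entropy at most $\alpha\log n$'' has a one-message proof with $m=O(n^{\theta})$ and $v=O(n^{\theta/2})$.
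\end{corollary}

Testing this problem takes $n^{\alpha/\beta-o(1)}$ samples~\cite{PV}. Finally, we show that the tradeoff in Theorem~\ref{thm:general} cannot be improved in general. Let $u$ be the uniform distribution on $[n]$.

\begin{theorem}\label{thm:lower}
For all $0<\eps_1<\eps_2<2$ there is $c>0$ such that the following holds for large $n$ and all integers $2\le k\le\log n$. Every $(m,v)$-proof for $\|p-u\|_1\le\eps_1$ versus $\|p-u\|_1\ge\eps_2$ with $m\le cn/k$ has $v\ge c(n/k)^{1-1/k}$.
\end{theorem}

Here $T=\Theta(n/\log n)$~\cite{VV11a}, so $T\log T=\Theta(n)$. Thus a prover with $o(T\log T)$ samples leaves the verifier needing $T^{1-o(1)}$. For constant $k$ this is a linear lower bound of the kind proved in~\cite{HR25}; its purpose here is to match Theorem~\ref{thm:general} for every $k$.

All of these results concern sample complexity. The message has $O(m\log n)$ bits, so it is not succinct in the sense of~\cite{HR22,HR23}. We do not bound the verifier's running time in Theorem~\ref{thm:general}, where $\cY$ is arbitrary.

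\subsection{Outline}

Section~\ref{sec:protocols} presents the two protocols and the ideas behind them. Section~\ref{sec:apply} applies the second to label-invariant problems. Appendix~\ref{app:var} collects the moment calculations, Appendices~\ref{app:close}--\ref{app:blind} prove the three propositions, and Appendix~\ref{app:lower} proves the lower bounds.

The protocols use Poisson sample sizes, so that the counts of different elements are independent, and they err with probability at most $0.1$. A Poisson variable exceeds $100$ times its mean with probability at most $0.01$. Fixed sample sizes therefore cost only a constant factor.

\section{Protocols With a Sublinear Prover}\label{sec:protocols}

In both protocols the honest prover simply sends the counts in its sample. The verifier rejects any message that is not a vector of nonnegative integers.

\subsection{A Protocol for Closeness}

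\begin{algorithm}[H]
Suppose $0<m\le n$, and let $v=Cn/(\eps^2\sqrt m)$ for a large absolute constant $C$.
\begin{enumerate}
\item The prover sends the counts $X_i$ of $\Pois(m)$ samples from $p$. Check that $\sum_iX_i\le100m$.
\item Draw $\Pois(v)$ samples from each of $p$ and $q$, with counts $Y_i$ and $Y_i'$. Check that
\[
R:=\sum_i\frac{(Y_i+Y_i')(Y_i+Y_i'-1)}{X_i+1}\le\frac{400v^2}{m}.
\]
\item Check that
\[
Z:=\sum_i\frac{(Y_i-Y_i')^2-Y_i-Y_i'}{X_i+1}\le\frac{400v}{\sqrt m}.
\]
\item ACCEPT if all checks pass, and REJECT otherwise.
\end{enumerate}
\caption{Proving Closeness}\label{prot:close}
\end{algorithm}

A dishonest prover has two ways to hide a difference between $p$ and $q$. It can report large counts where they differ, which lowers the mean of $Z$. The bound on $\sum_iX_i$ limits this. Or it can omit heavy elements, which raises the variance of $Z$. The statistic $R$ detects this.

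\begin{proposition}\label{prop:close}
If $p=q$, Protocol~\ref{prot:close} accepts the honest prover with probability at least $0.9$. If $\|p-q\|_1\ge\eps$, it rejects every message with probability at least $0.9$.
\end{proposition}

Running it with parameter $\min\{m,n\}/100$ gives the upper bound of Theorem~\ref{thm:close}.

\subsection{A Protocol for the Histogram}

For a nonnegative vector $p$ let $F_p(x)=|\{i:p_i>x\}|$, and for $\tau\ge0$ define
\[
d_\tau(p,q)=\int_\tau^\infty|F_p(x)-F_q(x)|\,dx .
\]
If $p$ and $q$ are both sorted, this equals $\sum_i|(p_i-\tau)_+-(q_i-\tau)_+|$. In particular, $d_0$ is the least $\ell_1$ distance between relabelings, and $d_0\le d_\tau+n\tau$. For Lipschitz $f$ with $f(0)=0$ we have $\sum_if(p_i)=\int f'F_p$. Hence
\begin{equation}\label{eq:dual}
d_\tau(p,q)=\max\Big\{\sum_i\big(f(p_i)-f(q_i)\big):\ f\text{ is $1$-Lipschitz and vanishes on }[0,\tau]\Big\}.
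\end{equation}

The next protocol determines the distribution to within $\eta\in(0,1]$ in $d_\tau$. Put
\[
A=\lceil(160/\eta)^2\rceil,\qquad D=100\cdot2^A,\qquad b_j=2^jj!.
\]
Choose $k_0\ge400$ large in terms of $\eta$, and then $C$ large in terms of $\eta$ and $k_0$. Given an integer $2\le k\le\log(1/\tau)$, set
\begin{equation}\label{eq:param}
m=\frac{C}{k\tau},\qquad
(L,v)=\begin{cases}(1,\ 1600A^2\sqrt m)&\text{if }k<k_0,\\ (\lfloor k/100\rfloor-1,\ m^{1-1/k})&\text{if }k\ge k_0.\end{cases}
\end{equation}
Note that $m\ge Ce^k/k\ge Ce^{k/2}$. So $m$ is as large as we wish, $k\le2\log m$, and $1600A^2\sqrt m\le v\le m$. Write $(y)_t=y(y-1)\cdots(y-t+1)$.

\begin{algorithm}[H]
\begin{enumerate}
\item The prover sends the counts $X_i$ of $\Pois(m)$ samples. Check that $\sum_iX_i\le2m$. Let $\hat p_i=X_i/m$. Define the ``heavy'' set $B=\{i:X_i\ge A\}$ and the ``light'' set $S=[n]\setminus B$. For any distribution $q$, let
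\[
W(q)=\sum_{i\in B}\frac{(q_i-\hat p_i)^2}{\hat p_i},\qquad M_j(q)=\sum_{i\in S}q_i(mq_i)^j .
\]
\item Draw $\Pois(v)$ samples, with counts $Y_i$, and form the unbiased estimates
\[
\widehat W=\sum_{i\in B}\frac{(Y_i-v\hat p_i)^2-Y_i}{v^2\hat p_i},\qquad
\widehat M_j=\frac{m^j}{v^{j+1}}\sum_{i\in S}(Y_i)_{j+1}\quad(0\le j\le L).
\]
\item Check that $\widehat W\le102/A$, that $\widehat M_j\le2Db_j$ for $0\le j\le L$, and that $Y_i\le20\log m$ for all $i\in S$.
\item Call $q$ \emph{consistent} if $W(q)\le200/A$ and $|M_j(q)-\widehat M_j|\le2^{-L}Db_j$ for $0\le j\le L$. ACCEPT if all checks pass and some member of $\cY$ is consistent. Otherwise REJECT.
\end{enumerate}
\caption{Proving a Label-Invariant Claim}\label{prot:hist}
\end{algorithm}

On $B$ the honest prover's frequencies are accurate, and the normalized statistic $\widehat W$ confirms this. About $S$ the prover knows almost nothing, so the verifier measures that part for itself, by counting collisions. The prover's contribution is to have removed the elements that would drown out these counts: on $S$, the values $mp_i$ have an exponential tail. With such a tail, $L$ moments determine the histogram down to probabilities of order $1/(mL)$. This is a factor $L$ below what the prover can see.

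\begin{proposition}\label{prop:hist}
Suppose $d_\tau(p,q)\ge\eta$ for all $p\in\cY$ and $q\in\cN$, and let $2\le k\le\log(1/\tau)$. Then Protocol~\ref{prot:hist} is a proof for $(\cY,\cN)$ with error at most $0.1$, $m=\Theta_\eta(1/(k\tau))$ and $v=O_\eta(m^{1-1/k})$.
\end{proposition}

\section{From Testers to Proofs}\label{sec:apply}

To apply Protocol~\ref{prot:hist} we need to know how far down the histogram matters. The next proposition says that a tolerant tester with $T$ samples cannot rely on anything much below $1/(T\log T)$. The reason is that a difference among lighter elements can be masked by a small amount of mass placed on heavier ones.

\begin{proposition}\label{prop:blind}
For every $\delta\in(0,1]$ there is $c\in(0,1]$ with the following property. If a label-invariant problem has a $\delta$-tolerant tester with $T\ge3$ samples, and $\tau=c/(T\log T)$, then $d_\tau(p,q)\ge\delta/40$ for all $p\in\cY$ and $q\in\cN$.
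\end{proposition}

Since $\log T\le\log(1/\tau)$, Propositions~\ref{prop:hist} and~\ref{prop:blind} together prove Theorem~\ref{thm:general}. The negative examples of~\cite{HR25} show that tolerance cannot be dropped from that theorem. For the two corollaries we can bound $d_\tau$ directly.

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
Let $\eta=(\eps_2-\eps_1)/2$ and $\tau=\eta/n$. Distributions on opposite sides of the problem have $d_0\ge2\eta$, and hence $d_\tau\ge\eta$. Apply Proposition~\ref{prop:hist}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ent}]
Let $\tau=n^{-\theta}$ and $H_\tau(p)=\sum_ip_i\log(1/\max\{p_i,\tau\})$. Elements of total mass $w$ contribute at most $w\log n+1$ to the entropy $H(p)$, so $\theta H(p)-1\le H_\tau(p)\le H(p)$. The function $x\log(\tau/\max\{x,\tau\})$ vanishes on $[0,\tau]$ and is $(1+\log n)$-Lipschitz on $[0,1]$. If $H(p)\ge\beta\log n$ and $H(q)\le\alpha\log n$, then~\eqref{eq:dual} gives
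\[
(1+\log n)\,d_\tau(p,q)\ge H_\tau(p)-H_\tau(q)\ge(\theta\beta-\alpha)\log n-1 .
\]
For large $n$, apply Proposition~\ref{prop:hist} with $k=2$ and $\eta=(\theta\beta-\alpha)/2$.
\end{proof}

\appendix

\section{Expectation and Variance Bounds}\label{app:var}

Let $Y\sim\Pois(x)$ and $Y'\sim\Pois(x')$ be independent, and let $y$ be a constant. We use three standard identities:
\begin{itemize}
\item $(Y-Y')^2-Y-Y'$ has mean $(x-x')^2$ and variance $2(x+x')^2+4(x+x')(x-x')^2$.
\item $(Y-y)^2-Y$ has mean $(x-y)^2$ and variance $2x^2+4x(x-y)^2$.
\item $(Y)_t$ has mean $x^t$ and variance $\sum_{r=1}^t\binom tr^2r!\,x^{2t-r}\le x^t(x+t)^t$.
\end{itemize}

\begin{lemma}\label{lem:RZ}
Let $Y_i\sim\Pois(x_i)$ and $Y_i'\sim\Pois(x_i')$ be independent, and let $w_i\in[0,1]$. Put $R=\sum_iw_i(Y_i+Y_i')_2$ and $Z=\sum_iw_i((Y_i-Y_i')^2-Y_i-Y_i')$. Then $r:=\E R=\sum_iw_i(x_i+x_i')^2$ and $\E Z=\sum_iw_i(x_i-x_i')^2$. Moreover,
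\[
\Var Z\le2r+4\sqrt r\,\E Z,\qquad\Var R\le2r+4r^{3/2}.
\]
\end{lemma}

\begin{proof}
For $Z$, sum the first identity, using $\sum_iw_i^2(x_i+x_i')^2\le r$ and its consequence $w_i(x_i+x_i')\le\sqrt r$. The statistic $R$ is the special case of $Z$ with means $x_i+x_i'$ and $0$.
\end{proof}

\begin{lemma}\label{lem:acc}
In Protocol~\ref{prot:hist}, fix a message with $\sum_iX_i\le2m$. Let the true distribution $q$ satisfy $vq_i\le40\log m$ for all $i\in S$, and write $W=W(q)$ and $M_j=M_j(q)$. With probability at least $0.97$,
\begin{equation}\label{eq:acc}
|\widehat W-W|\le\frac{1+W}{A}\qquad\text{and}\qquad|\widehat M_j-M_j|\le2^{-L-2}(M_j+b_j)\quad(0\le j\le L).
\end{equation}
\end{lemma}

\begin{proof}
We have $|B|\le2m$ and $\hat p_i\ge1/m$ on $B$. So $s^2:=\sum_{i\in B}q_i^2/\hat p_i^2\le2|B|+2mW\le4m(1+W)$. By the second identity,
\[
\Var\widehat W\le\frac{2s^2}{v^2}+\frac{4sW}{v}\le\frac{16\sqrt m}{v}(1+W)^2\le\frac{(1+W)^2}{100A^2}.
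\]
The first bound in~\eqref{eq:acc} therefore fails with probability at most $0.01$.

Suppose $k<k_0$, so that $L=1$. Then $\Var\widehat M_0\le1/v$. Lemma~\ref{lem:RZ}, with $w$ the indicator of $S$ and $x'=0$, gives
\[
\Var\widehat M_1\le\frac{2m}{v^2}M_1+\frac{4\sqrt m}{v}M_1^{3/2}\le\frac{6(1+M_1)^2}{1600A^2}.
\]
By Chebyshev's inequality, each of the two remaining bounds fails with probability at most $0.01$.

Suppose $k\ge k_0$. Let $t=j+1$, so that $t\le k/100\le(\log m)/50$. By the third identity,
\[
\Var\widehat M_j\le\frac{M_j}{m}\Big(\frac mv\Big)^t(41\log m)^t .
\]
Here $(m/v)^t\le m^{1/100}$. From $(\frac18\log m)^t\le t!\,m^{1/8}$ and $t!\le b_j$ we get $(41\log m)^t\le328^t\,b_j\,m^{1/8}\le b_jm^{1/4}$. Hence $\Var\widehat M_j\le m^{-1/2}(M_j+b_j)^2$. The total failure probability over all $j$ is at most $(L+1)4^{L+2}m^{-1/2}$. This is below $0.01$, since $L\le(\log m)/50$ and $m$ is large.
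\end{proof}

\section{Proof of Proposition~\ref{prop:close}}\label{app:close}

Given the message, we apply Lemma~\ref{lem:RZ} with $w_i=1/(X_i+1)$, $x_i=vp_i$ and $x_i'=vq_i$.

\subsection{$p=q$}

For $p_i>0$, the honest prover has $\E\frac1{X_i+1}=\frac{1-e^{-mp_i}}{mp_i}\le\frac1{mp_i}$. Averaging over the message gives $\E R=\E r\le4v^2/m$ and $\E Z^2\le2\E r\le8v^2/m$. By Markov's inequality, each of the three checks fails with probability at most $0.01$.

\subsection{$\|p-q\|_1\ge\eps$}

Fix a message with $\sum_iX_i\le100m$, and note that $v^2/m\ge1$. Let $C'$ be a large absolute constant. If $r>C'v^2/m$, then Chebyshev's inequality gives $R\ge r/2>400v^2/m$ with probability at least $0.9$.

Otherwise $\sqrt r\le\sqrt{C'}\,v/\sqrt m$. By the Cauchy--Schwarz inequality,
\[
\E Z\ge\frac{v^2\|p-q\|_1^2}{\sum_i(X_i+1)}\ge\frac{v^2\eps^2}{101n}=\frac{C}{101}\cdot\frac{v}{\sqrt m}.
\]
Take $C$ large in terms of $C'$. Then $\Var Z\le(\E Z)^2/40$, and so $Z\ge\E Z/2>400v/\sqrt m$ with probability at least $0.9$. \qed

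\section{Proof of Proposition~\ref{prop:hist}}\label{app:hist}

We first show that all consistent distributions are close to one another. We then show that the true distribution is likely to be consistent whenever the checks pass.

\begin{lemma}\label{lem:unique}
If the checks in steps 1 and 3 pass, then any two consistent distributions $p,q$ satisfy $d_\tau(p,q)<\eta$.
\end{lemma}

\begin{proof}
Let $f$ attain the maximum in~\eqref{eq:dual}. By the Cauchy--Schwarz inequality, $\sum_{i\in B}|p_i-\hat p_i|\le\sqrt{2W(p)}\le20/\sqrt A$, and the same holds for $q$. So $B$ contributes at most $40/\sqrt A\le\eta/4$ to~\eqref{eq:dual}. We show that $S$ contributes at most $\eta/2$. Consistency and step 3 give
\begin{equation}\label{eq:mom}
M_j(p),\,M_j(q)\le3Db_j,\qquad|M_j(p)-M_j(q)|\le2^{1-L}Db_j\qquad(0\le j\le L).
\end{equation}

\emph{Case 1: $k<k_0$.} Since $|f(x)|\le x^2/\tau$, the contribution of $S$ is at most
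\[
\frac{M_1(p)+M_1(q)}{m\tau}\le\frac{12Dk_0}{C}\le\frac\eta2 .
\]

\emph{Case 2: $k\ge k_0$.} Let $\mu_p$ place mass $p_i/2$ at each of the points $\pm\sqrt{mp_i}$, for $i\in S$, and define $\mu_q$ likewise. Then $\int y^{2j}d\mu_p=M_j(p)$, and the Fourier transform of $\mu_p$ is $\phi_p(t)=\int\cos(ty)\,d\mu_p(y)$. The first $L$ terms of the cosine series approximate $\cos z$ to within $z^{2L}/(2L)!$, for every real $z$. Also $b_j/(2j)!\le1/j!$. So for $|t|\le\omega:=\sqrt L/3$, the bounds~\eqref{eq:mom} give
\begin{equation}\label{eq:char}
|\phi_p(t)-\phi_q(t)|\le2^{1-L}De^{t^2}+6D\frac{t^{2L}}{L!}\le8D\,(0.6)^L .
\end{equation}

Let $g(y)=mf(y^2/m)/y^2$, with $g(0)=0$. The contribution of $S$ is $\int g\,d(\mu_p-\mu_q)$. We have $|g|\le1$, and $|g'(y)|\le4/|y|$ almost everywhere. Since $g$ vanishes for $|y|\le\sqrt{m\tau}$, it is $4/\sqrt{m\tau}$-Lipschitz.

We truncate $g$ and then smooth it. Let $g_1(y)=g(y)\min\{1,(2-|y|/L)_+\}$. Replacing $g$ by $g_1$ changes the integral by at most $(M_1(p)+M_1(q))/L^2\le12D/L^2$. The function $g_1$ has Lipschitz constant at most $\ell=4/\sqrt{m\tau}+1/L$, and $\int|g_1|\le4L$.

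Let $K$ be the probability density proportional to $(\sin(y/4)/y)^4$. It has a finite first absolute moment, and its Fourier transform is supported on $[-1,1]$. Let $g_2$ be the convolution of $g_1$ with $\omega K(\omega\,\cdot)$. Then $\|g_1-g_2\|_\infty=O(\ell/\omega)$. The Fourier transform of $g_2$ is supported on $[-\omega,\omega]$ and bounded by $4L$. By Fourier inversion and~\eqref{eq:char},
\[
\Big|\int g_2\,d(\mu_p-\mu_q)\Big|\le\frac{2\omega}{2\pi}\cdot4L\cdot8D\,(0.6)^L .
\]
Adding the three errors, the contribution of $S$ is $O((m\tau L)^{-1/2})+O(DL^{-3/2})$, with absolute constants. Now $L\ge k/200\ge k_0/200$, and hence $m\tau L\ge C/200$. Our choices of $k_0$ and $C$ make each term at most $\eta/4$.
\end{proof}

Next, \emph{if~\eqref{eq:acc} holds and the checks pass, then the true distribution is consistent}. Indeed, $W\le103/(A-1)\le200/A$. Also $\frac78M_j\le(2D+\frac18)b_j$, so $M_j\le3Db_j$. Then~\eqref{eq:acc} gives $|\widehat M_j-M_j|\le2^{-L}Db_j$.

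\subsection{Completeness}

Let the true distribution be $p\in\cY$. For the honest prover,
\[
\E W(p)\le\sum_i\frac{\E(X_i-mp_i)^2}{mA}=\frac1A,\qquad\Pr[X_i<A]\le2^A\,\E2^{-X_i}=2^Ae^{-mp_i/2}.
\]
So with probability at least $0.97$,
\[
\sum_iX_i\le2m,\qquad W(p)\le\frac{100}A,\qquad\sum_{i\in S}p_ie^{mp_i/2}\le D.
\]
Fix such a message. The last inequality implies $M_j(p)\le Db_j$ for all $j$. It also implies $vp_i\le mp_i\le2\log(Dm)\le4\log m$ for $i\in S$. Hence
\[
\Pr\Big[\max_{i\in S}Y_i>20\log m\Big]\le\frac{\sum_{i\in S}\E[2^{Y_i}-1]}{2^{20\log m}-1}\le\frac{m^5}{2^{20\log m}-1}\le0.01 .
\]
By Lemma~\ref{lem:acc}, the bounds~\eqref{eq:acc} hold with probability at least $0.97$. They imply $\widehat W\le102/A$ and $\widehat M_j\le2Db_j$. So with probability at least $0.93$ overall, all checks pass and $p$ itself is consistent.

\subsection{Soundness}

Let the true distribution be $q\in\cN$, and fix a message that passes step 1. If $vq_i>40\log m$ for some $i\in S$, then by Chebyshev's inequality $Y_i>20\log m$ with probability at least $0.9$, and the verifier rejects. Otherwise~\eqref{eq:acc} holds with probability at least $0.97$. In that event, either a check fails or $q$ is consistent. If the checks pass and $q$ is consistent, then by Lemma~\ref{lem:unique} no member of $\cY$ is. \qed

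\section{Proof of Proposition~\ref{prop:blind}}\label{app:blind}

We need two lemmas, which are used again in Appendix~\ref{app:lower}. The first imitates the moments of light elements with a small mass of heavier ones.

\begin{lemma}\label{lem:match}
Let $J\ge1$ be an integer, let $\lambda>0$, and put $a=1/(16J\lambda)$. For every finite signed measure $\nu$ on $[0,a]$ there is a signed measure $\sigma$ on $[a,J/\lambda]$ with the same moments of orders $0,\dots,J$, such that
\[
\int e^{\lambda x}\,d|\sigma|\le3\,|\nu([0,a])|+\frac2a\int x\,d|\nu| .
\]
\end{lemma}

\begin{proof}
Let $f$ be a polynomial of degree at most $J$ with $|f(x)|\le e^{\lambda x}$ on $[a,J/\lambda]$. The polynomial $g(x)=f(x)(1-\lambda x/J)^J$ has degree at most $2J$, and $|g|\le1$ on $[a,J/\lambda]$. Let $G$ be the maximum of $|g|$ on $[0,J/\lambda]$. Markov's inequality for polynomials gives $|g'|\le2(2J)^2G\lambda/J=G/(2a)$ there. Thus $G\le1+G/2$, so $G\le2$ and $|g'|\le1/a$.

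On $[0,a]$ we have $(1-\lambda x/J)^{J+1}\ge7/8$. So on that interval $|f|\le3$ and $|f'|\le\frac87(1/a+2\lambda)\le2/a$. It follows that $|\int f\,d\nu|$ is at most the right side of the claimed bound. By the Hahn--Banach theorem, the functional $f\mapsto\int f\,d\nu$ extends with this bound to all continuous functions on $[a,J/\lambda]$, normed by $\max_x|f(x)|e^{-\lambda x}$. The Riesz representation theorem supplies $\sigma$.
\end{proof}

Let $\mu$ be a finite measure with compact support in $(0,\infty)$. We write $\mathcal P(\mu)$ for the Poisson point process with intensity $\mu(dx)/x$, and regard its points as the entries of an unnormalized probability vector. Their sum has mean $\int d\mu$ and variance $\int x\,d\mu$. To \emph{sample at rate $s$} is to give each entry $x$ an independent $\Pois(sx)$ count. The \emph{fingerprint} records, for each $j\ge1$, how many entries have count $j$. We write $\mathbf e_x$ for the unit mass at $x$, and $\sigma=\sigma_+-\sigma_-$ for the Jordan decomposition.

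\begin{lemma}\label{lem:indist}
Suppose $\mu$ and $\mu'$ have the same moments of orders $0,\dots,J$, and that $\int e^{\lambda x}d\mu\le2$ and $\int e^{\lambda x}d\mu'\le2$. For $s\le\lambda/4$, the fingerprints of $\mathcal P(\mu)$ and $\mathcal P(\mu')$ sampled at rate $s$ have total variation distance at most $4\lambda(2s/\lambda)^{J+2}$.
\end{lemma}

\begin{proof}
The coordinates of the first fingerprint are independent Poisson variables with means $\int e^{-sx}\frac{s^jx^{j-1}}{j!}\,d\mu$, and similarly for the second. The distance is at most the sum of the absolute differences of these means. Expand $e^{-sx}$ and use $x^{r-1}\le(r-1)!\,\lambda^{1-r}e^{\lambda x}$. The sum is then at most
\[
\sum_{r\ge J+2}\frac{(2s)^r}{r!}\Big|\int x^{r-1}d(\mu-\mu')\Big|\le4\lambda\sum_{r\ge J+2}\frac{(2s/\lambda)^r}{r}\le4\lambda(2s/\lambda)^{J+2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
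Since $d_\tau$ can only grow as $\tau$ decreases, we may adjust $c$ and assume that $T$ is large in terms of $\delta$. Below, $o(1)$ refers to $T\to\infty$, uniformly in $n$ and in the problem. Set
\[
\eta=\frac\delta{40},\qquad\lambda=16T,\qquad J=\lceil\log\lambda\rceil,\qquad a=\frac1{16J\lambda},\qquad\tau=\frac{\eta a}{100}.
\]
Suppose that $p\in\cY$ and $q\in\cN$ have $d_\tau(p,q)<\eta$. By label invariance we may sort both in decreasing order. If $n\le100/a$, then $\|p-q\|_1\le\eta+n\tau\le\delta$, and the tester would have to both accept and reject $q$. So $n>100/a$.

\emph{Making the heavy parts equal.} Let $n'=\lceil(1-\eta)n\rceil$. For $i\le n'$ put
\[
p_i'=\min\{p_i,\max\{q_i,\tau\}\},\qquad q_i'=\min\{q_i,\max\{p_i,\tau\}\},
\]
and set the remaining coordinates to zero. Each vector loses mass at most $d_\tau(p,q)$ on the first $n'$ coordinates and at most $\eta$ on the rest, so at most $2\eta$ in all. Let $I=\{i\le n':\min\{p_i,q_i\}\le\tau\}$. Outside $I$ the vectors $p'$ and $q'$ agree. On $I$ both are at most $\tau$.

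\emph{Masking the light parts.} Let $\nu_p=\sum_{i\in I}p_i'\mathbf e_{p_i'}$ and $\nu_q=\sum_{i\in I}q_i'\mathbf e_{q_i'}$. Their masses differ by at most $2\eta$. Lemma~\ref{lem:match}, applied to $\nu_p-\nu_q$, gives $\sigma$ with $\int e^{\lambda x}d|\sigma|\le6\eta+4\tau/a\le7\eta$. The measures $\mu=\nu_p+\sigma_-$ and $\mu'=\nu_q+\sigma_+$ satisfy the hypotheses of Lemma~\ref{lem:indist}. Let $\tilde p$ consist of the common nonzero entries outside $I$, together with $\mathcal P(\mu)$. Define $\tilde q$ in the same way from $\mathcal P(\mu')$.

\emph{The new vectors are valid inputs.} The number of entries of $\tilde p$ has mean at most $n'+7\eta/a\le(1-0.93\eta)n+1$ and variance at most $n$. So it is at most $n$ with probability $1-o(1)$. Write $\mathcal P(\mu)$ as the union of $\mathcal P(\nu_p)$ and $\mathcal P(\sigma_-)$. The number of points of $\mathcal P(\nu_p)$ above $x$ is Poisson with mean $|\{i\in I:p_i'>x\}|\le1/x$. Therefore
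\[
\E\,d_0\big(\mathcal P(\nu_p),(p_i')_{i\in I}\big)\le\int_0^\tau x^{-1/2}dx=o(1).
\]
The sum of the points of $\mathcal P(\sigma_-)$ has mean at most $7\eta$ and variance at most $J/\lambda=o(1)$. Hence $d_0(\tilde p,p)\le10\eta$ with probability $1-o(1)$. In that case $\tilde p$ has mass at least $3/4$, and its normalization is within $20\eta\le\delta$ of a relabeling of $p$. The same holds for $\tilde q$ and $q$.

\emph{The tester fails.} Give the entries of $\tilde p$ uniformly random distinct labels in $[n]$, and sample at rate $2T$. With probability $1-o(1)$ this yields at least $T$ draws. Order them randomly and give the first $T$ to the tester. They are independent draws from the normalized vector, so the tester accepts with probability at least $2/3-o(1)$. For $\tilde q$ it accepts with probability at most $1/3+o(1)$.

Because the labels are random, the law of the tester's input is determined by the fingerprint. By Lemma~\ref{lem:indist}, the two fingerprints have distance at most $4\lambda\cdot4^{-J-2}=o(1)$. This is a contradiction.
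\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Closeness}

We use the following bounds for testing $p=q$ versus $\|p-q\|_1\ge\eps$, with $\eps\le1/4$. If $m\ge n^{2/3}/\eps^{4/3}$, then a tester with $O(m)$ samples from $p$ needs $\Omega(n/(\eps^2\sqrt m))$ samples from $q$~\cite[Theorem 1 and Appendix D]{BV}. With any number of samples from $p$, it needs $\Omega(\sqrt n/\eps^2)$ samples from $q$~\cite{Pan}.

Given an $(m,v)$-proof, construct a tester that simulates both parties. The verifier receives its samples from $p$ and $q$ as usual. The honest prover receives fresh samples from $p$ in place of its samples from $q$. If $p=q$, this is an honest execution. If $\|p-q\|_1\ge\eps$, the simulated prover is one particular dishonest prover. So the tester is correct in both cases, and it uses $2m+v$ samples from $p$ and $v$ from $q$.

It follows that $v=\Omega(\sqrt n/\eps^2)$, and that $v=\Omega(n/(\eps^2\sqrt m))$ if $v\le m$. If $v>m$, the latter bound holds because $m\ge n/(\eps^2\sqrt m)$. This completes the proof of Theorem~\ref{thm:close}. \qed

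\subsection{Distance to Uniformity}

To prove Theorem~\ref{thm:lower}, we construct a nearly uniform distribution and let the prover sample it. We then replace the part that the prover did not see. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $k$. Let
\[
\eta=\min\Big\{\frac{\eps_1}6,\frac{2-\eps_2}4,\frac1{12}\Big\},\qquad\lambda=\frac{\eta^2n}{100k},\qquad s=\frac{\lambda^{1-1/k}}4,\qquad\kappa=(1-\eta)e^{-\lambda/n}.
\]
We show that no proof has $m\le\lambda/2$ and $v\le s/2$. This gives the theorem with $c=\eta^2/800$.

Apply Lemma~\ref{lem:match} with $J=k$ to $\nu=\kappa(\mathbf e_{1/n}-\mathbf e_{1/(\eta n)})$. Here $a\ge6/(\eta^2n)$, so we obtain $\sigma$ with $\int e^{\lambda x}d|\sigma|\le4/(a\eta n)\le\eta$. The measures
\[
\mu=\kappa\,\mathbf e_{1/n}+\sigma_-,\qquad\mu'=\kappa\,\mathbf e_{1/(\eta n)}+\sigma_+
\]
satisfy the hypotheses of Lemma~\ref{lem:indist}.

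\emph{The close instance.} Let $\tilde p=\mathcal P(e^{\lambda x}\mu)$. It has $\Pois((1-\eta)n)$ entries equal to $1/n$. The expected number of other entries is at most $\eta/a\le\eta^3n/6$. Their sum has mean at most $\eta$ and variance at most $k/\lambda=o(1)$. So with probability $1-o(1)$, the vector $\tilde p$ has at most $n$ entries and is within $3\eta$ of $u$. Its mass is then at least $3/4$, and its normalization is within $6\eta\le\eps_1$ of $u$.

\emph{The far instance.} Sample $\tilde p$ at rate $\lambda$; these are the prover's counts. By Poisson thinning, the entries with count zero form a copy of $\mathcal P(\mu)$, independent of the other entries and their counts. Replace them by an independent copy of $\mathcal P(\mu')$, and call the result $\tilde q$.

The number of entries of $\tilde q$ is Poisson with mean at most $\lambda+\eta n+\eta^3n/6\le1.1\eta n$. With probability $1-o(1)$ it is at most $2\eta n$, and $\tilde q$ has mass at least $\kappa-o(1)\ge3/4$. The normalization of $\tilde q$ is then at distance at least $2-4\eta\ge\eps_2$ from $u$.

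\emph{The two executions.} In each instance, give the entries uniformly random distinct labels. Give the prover its counts, and give the verifier an independent sample at rate $s$. With probability $1-o(1)$ these contain at least $m$ and $v$ draws, respectively. Order each randomly and truncate to these lengths. Run the protocol with the honest prover's strategy.

On $\tilde p$ this is an honest execution, so the verifier accepts with probability at least $2/3-o(1)$. On $\tilde q$, condition on the labeled vector and on the prover's input. The verifier's draws are still independent samples from the normalized vector, so it accepts with probability at most $1/3+o(1)$.

The entries seen by the prover, together with both parties' counts on them, have the same law in the two executions. The other entries affect the two parties' inputs only through the verifier's fingerprint on them. By Lemma~\ref{lem:indist}, the acceptance probabilities therefore differ by at most
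\[
4\lambda(2s/\lambda)^{k+2}+o(1)=2^{-k}\lambda^{-2/k}+o(1)=o(1).
\]
This contradiction proves Theorem~\ref{thm:lower}. \qed

\end{document}
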